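# Exponentially Slow Mixing of Mini-Batch Projected Langevin Monte Carlo for Convex Sums of Non-Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants in the exponent, how much mini-batching can slow down projected Langevin Monte Carlo for a log-concave target. The potential is a convex average of $n$ possibly non-convex $M$-smooth terms on a convex body of diameter at most $D$, and the step size satisfies $\eta\le\min\{1/M,D^2\}$. With exact gradients, the chain mixes in $O(D^2/\eta)$ steps. With independent uniform batches of size $b\le n/2$, we show that the worst-case mixing time, over all dimensions and starting points, is of order $(D^2/\eta)\exp(\Theta(\eta M^2D^2/b))$. For $b=1$ and large $\eta M^2D^2$, the lower bound is attained by a Gaussian target on a disc and by the uniform target on a three-dimensional polytope. It persists under every non-anticipating order of the terms. More generally, we identify the order of the exponent for every exchangeable batch distribution. For $\eta=1/M$, a fixed nominal batch size and large $\kappa=MD^2\le n$, this order is $\kappa$ for sampling without replacement but $\kappa^{2/3}(\log\kappa)^{1/3}$ for Poisson sampling.

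## I. Introduction

Langevin algorithms are often applied to potentials that are averages of many terms, with each gradient estimated from a small batch. The error that this introduces into the stationary distribution has been studied extensively. This paper concerns a different effect of the batches: how they change the time that the chain needs to reach its own stationary distribution.

For projected Langevin Monte Carlo (P-LMC), Daeijavad and Asoodeh [DA26a] proved convergence in hockey-stick divergence for all smooth potentials and all batch distributions. Their mixing bound is exponential in $D^2/\eta$. They improve it when every term is convex, a case in which the worst-case mixing time has order $D^2/\eta$ [AT23]. They also compare Poisson sampling with sampling without replacement, and find a slight numerical advantage for the former.

Two questions follow. Log-concavity of the target only requires the *average* of the terms to be convex. How far can the exponential bound be improved under this assumption? Moreover, the bound of [DA26a] does not depend on the batch distribution when the terms share a smoothness constant. Does the true mixing time depend on it?

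**Contributions.** All results assume $\eta\le\min\{1/M,D^2\}$ and concern worst-case starting points.

Our first contribution is a two-sided bound for convex averages of $M$-smooth terms. For every exchangeable batch distribution $\beta$, the worst-case mixing time over all dimensions has order
$$\frac{D^2}{\eta}\,e^{\Theta(\lambda_\beta)},$$
where $\lambda_\beta$ solves an explicit scalar equation (Theorem 1). For batches of fixed size $b\le n/2$, we have $\lambda_\beta\asymp\eta M^2D^2/b$.

Our second contribution is a separation between sampling schemes of comparable cost (Corollary 2). Let $\eta=1/M$, let $\kappa=MD^2\le n$ be large, and fix a nominal batch size $b\ge2$. The logarithm of the worst-case mixing time has order $\kappa$ for sampling without replacement and $\kappa^{2/3}(\log\kappa)^{1/3}$ for Poisson sampling. The best distribution with mean size at most $b$ achieves order $\sqrt{\kappa\log\kappa}$.

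Our third contribution is the construction behind the lower bounds. The batch noise creates metastable regions although the target is uniform or Gaussian (Theorem 2). The effect does not rely on independent batches: with batch sizes capped at $b$, it also occurs for cyclic orders and random reshuffling (Theorem 3). For $b=1$ it already occurs in dimension two, whereas exchangeable batches cannot produce it in dimension one (Proposition 1).

**Relation to prior work on P-LMC.** Altschuler and Talwar [AT23] use convexity of each term to make every update non-expansive. Bravo, Flores-Mella and Guzmán [BFG25] extend their method to expansive updates. The best bound we know for our setting is the recent one of [DA26b], whose exponent is
$$\frac{MD^2}{8}+\frac{\eta M^2D^2}{16}.$$
That paper shows the exponent to be optimal for general smooth potentials, using a concave quadratic. It also allows batch-dependent Lipschitz constants, which are maximized over pairs of points before the batch is averaged out. We average first. This shows that convexity of the average removes the first term, and that batches of size $b$ divide the second by $b$. Our main point is that the second term then remains necessary, up to a constant factor, even when the average potential is zero.

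*Table I. Exponential factors in total-variation mixing bounds, for batches of size $b\le n/2$. Polynomial factors are omitted.*

| Reference | Convexity assumed | Upper exponent | Lower exponent |
|---|---|---|---|
| [AT23] | every term | $0$ | $0$ |
| [DA26a] | none | $(1+\eta M)^2D^2/(16\eta)$ | none given |
| [DA26b] | none | $MD^2/8+\eta M^2D^2/16$ | the same |
| This paper | the average | $\eta M^2D^2/(16b)$ | $c\,\eta M^2D^2/b$ |

**Relation to prior work on stochastic gradients.** Our upper bound uses the reflection coupling of [LR86] with a concave function of the distance. This method is standard for discretized Langevin chains [EM19, LLW23]. Examples with large stationary bias appear in [BDM18, PW26], and exponential escape times for stochastic gradient descent on non-convex objectives are studied in [AIMM25]. In optimization, non-convex terms are known to worsen the polynomial guarantees available for a convex sum [Sha16]. We know of no earlier exponential mixing lower bound caused by independent, unbiased mini-batches for a smooth convex potential with $\eta\le1/M$.

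Three further ideas are related to the lower bound. The second-order drift that we exploit resembles the implicit regularization described in [SDBD21]. The strong effect of anisotropic driftless noise in three dimensions is familiar from Safonov's example for elliptic equations [Saf87]. Our escape estimate is an exponential drift argument in the spirit of [Haj82].

**Notation.** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. A convex body is a compact convex set with nonempty interior, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Being $M$-smooth means having an $M$-Lipschitz gradient. The letters $c,C$ denote positive universal constants that may change between occurrences. Constants implicit in $\asymp$ are universal unless a subscript is shown.

## II. Preliminaries

### A. $\mathsf E_\gamma$-divergence and mixing time

For $\gamma\ge1$, the hockey-stick divergence is $\mathsf E_\gamma(\mu\|\nu)=\sup_A\{\mu(A)-\gamma\nu(A)\}$. It is at most $\mathsf{TV}(\mu,\nu)$, with equality at $\gamma=1$. For a kernel $\mathsf K$ with stationary distribution $\pi$, put
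$$T_{\mathrm{mix},\mathsf E_\gamma}(\varepsilon)=\min\Big\{k:\ \sup_{\mu_0}\big[\mathsf E_\gamma(\mu_0\mathsf K^k\|\pi)\vee\mathsf E_\gamma(\pi\|\mu_0\mathsf K^k)\big]\le\varepsilon\Big\}.$$

We use two elementary facts. First, the coefficient $\eta_{\mathsf{TV}}(\mathsf K)=\sup_{x,x'}\mathsf{TV}(\mathsf K(x,\cdot),\mathsf K(x',\cdot))$ is submultiplicative, so
$$\eta_{\mathsf{TV}}(\mathsf K^k)\le1-p\quad\Longrightarrow\quad T_{\mathrm{mix},\mathsf E_\gamma}(\varepsilon)\le k\lceil p^{-1}\log(1/\varepsilon)\rceil.\tag{1}$$
Second, for any states $x_\pm$ and measurable set $\mathcal H$,
$$\mathsf K^k(x_-,\mathcal H^c)\vee\mathsf K^k(x_+,\mathcal H)\le kp\ \text{ for all }k\ge0\quad\Longrightarrow\quad T_{\mathrm{mix},\mathsf E_\gamma}(1/4)\ge\frac1{4\gamma p}.\tag{2}$$
Indeed, one of $\mathcal H,\mathcal H^c$ has stationary mass at least $1/2$. Hence $\mathsf E_\gamma(\pi\|\mathsf K^k(x,\cdot))\ge1/2-\gamma kp$ for one of the two states.

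We write $Q$ for the standard Gaussian tail function and $\theta_1(r)=1-2Q(r/2)$.

### B. Projected Langevin Monte Carlo

**Definition 1.** Fix $n\ge2$ and $M,D,\eta>0$. An *instance* consists of a convex body $\mathcal K\subset\mathbb R^d$ of diameter at most $D$ and $M$-smooth functions $u_1,\dots,u_n$ on $\mathcal K$ whose average $\bar u=\frac1n\sum_iu_i$ is convex. Given nonempty batches $B_k\subseteq[n]$ and independent $Z_k\sim\mathcal N(0,I_d)$, P-LMC is the recursion
$$X_{k+1}=\Pi_{\mathcal K}\big(\psi_{B_k}(X_k)+\sqrt{2\eta}\,Z_k\big),\qquad\psi_B(x)=x-\frac\eta{|B|}\sum_{i\in B}\nabla u_i(x).$$

The target has density proportional to $e^{-\bar u}$ on $\mathcal K$. **Throughout the paper we assume**
$$h:=\eta M\le1,\qquad\tau:=D^2/\eta\ge1.\tag{3}$$

Unless stated otherwise, the batches are i.i.d. with distribution $\beta$ and independent of the Gaussian noise. The kernel $\mathsf K$ then has $\eta_{\mathsf{TV}}(\mathsf K)<1$ [DA26a], and hence a unique stationary distribution $\pi^\eta$. Mixing times refer to $\pi^\eta$. We let $T^*_\gamma(\beta)$ be the supremum of $T_{\mathrm{mix},\mathsf E_\gamma}(1/4)$ over all instances in all dimensions.

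We call $\beta$ *exchangeable* if the probability of $B$ depends only on $|B|$. Two examples are:

- *Sampling without replacement*, which draws a uniform subset of size $b$.
- *Poisson sampling* with nominal size $b$, which includes each index independently with probability $b/n$, conditioned on the batch being nonempty.

## III. Worst-Case Mixing for Convex Sums

This section identifies the quantity that governs $T^*_\gamma(\beta)$. For a batch of size $\ell$, set
$$v_\ell=h^2\,\frac{n-\ell}{(n-1)\ell}\in[0,h^2].$$
A uniform batch of this size multiplies the mean squared distance between two points by at most $1+v_\ell$.

**Definition 2 (Batch exponent).** For $B\sim\beta$, let
$$\varphi(x)=-\log\mathbb E\,e^{-xv_{|B|}},\qquad\lambda_\beta=\max\{x\ge0:\varphi(x)\ge x^2/\tau\}.$$

The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(x)\le h^2x$. Thus $\lambda=\lambda_\beta$ satisfies $\varphi(\lambda)=\lambda^2/\tau$ and
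$$\lambda\le h^2\tau,\qquad\varphi(x)\ge\frac{x\lambda}\tau\quad(0\le x\le\lambda),\qquad\varphi(x)\le\frac{x^2}\tau\quad(x\ge\lambda).\tag{4}$$

**Theorem 1.** *Assume (3). For every exchangeable $\beta$ and every $\gamma\ge1$,*
$$\frac c\gamma\,\frac{D^2}\eta\,e^{c\lambda_\beta}\ \le\ T^*_\gamma(\beta)\ \le\ C\,\frac{D^2}\eta\,e^{C\lambda_\beta}.$$
*The lower bound also holds when $\beta$ is not exchangeable.*

*Proof sketch.* Suppose $\lambda=\lambda_\beta\ge1$, and consider a block of about $\tau/\lambda$ steps. By (4), the batch sizes satisfy $\sum_jv_{|B_j|}=O(1)$ with probability $e^{-O(\lambda)}$. Given such sizes, the block expands distances by only a constant factor on average. The Gaussian noise then couples two copies of the chain with probability $e^{-O(\lambda)}$. The lower bound comes from Section IV. The full proof is in Appendix A. ∎

The same coupling gives an explicit constant in terms of the mean of $v_{|B|}$. It also rules out any slowdown on the line.

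**Proposition 1.** *Assume (3), let $\beta$ be exchangeable, and put $\bar v=\mathbb Ev_{|B|}$. For every instance, $\gamma\ge1$ and $\varepsilon\in(0,1)$,*
$$T_{\mathrm{mix},\mathsf E_\gamma}(\varepsilon)\le C\tau\sqrt{1+\tau\bar v}\;e^{\tau\bar v/16}\log(e/\varepsilon).$$
*If $d=1$, then $T_{\mathrm{mix},\mathsf E_\gamma}(\varepsilon)\le C\tau\log(e/\varepsilon)$.*

### A. From the batch exponent to sampling schemes

For a fixed batch size, $\varphi$ is linear and the exponent is explicit.

**Corollary 1.** *Let $\beta_b$ denote sampling without replacement with batch size $b$. Then*
$$\lambda_{\beta_b}=\tau v_b=\eta M^2D^2\,\frac{n-b}{(n-1)b}.$$
*If $\kappa=MD^2\ge1$, the optimized worst-case number of gradient evaluations satisfies*
$$\inf_{\eta\le1/M,\ 1\le b\le n}\ b\,T_1^*(\beta_b)\asymp\kappa\min\{\kappa,n\}.$$

By comparison, $O(\kappa)$ evaluations suffice when every term is convex [AT23].

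When the batch size is random, a rare run of large batches can let the chain mix. The exponent therefore depends on the upper tail of the size distribution.

**Corollary 2.** *Fix an integer $b\ge2$. Let $\eta=1/M$, let $\kappa=MD^2$ be sufficiently large in terms of $b$, and let $n\ge\kappa$.*

- *For sampling without replacement with size $b$, $\ \log T_1^*\asymp_b\kappa$.*
- *For Poisson sampling with nominal size $b$, $\ \log T_1^*\asymp_b\kappa^{2/3}(\log\kappa)^{1/3}$.*
- *Over all $\beta$ with $\mathbb E|B|\le b$, $\ \inf_\beta\log T_1^*(\beta)\asymp_b\sqrt{\kappa\log\kappa}$.*

In this regime, the bounds of [DA26a, DA26b] in Table I have exponent of order $\kappa$ for every scheme. That order is correct for sampling without replacement, but too large for Poisson sampling.

## IV. Traps Created by Mini-Batch Noise

We now construct the slow instances. Let $\mathcal C$ be a convex body of diameter at most $3$, and let $f_1,\dots,f_n$ be $1$-smooth on $\mathcal C$. Put $R=D/3$, $\mathcal K=R\mathcal C$ and $u_i(x)=MR^2f_i(x/R)$. Then each $u_i$ is $M$-smooth, and $Y_k=X_k/R$ satisfies
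$$Y_{k+1}=\Pi_{\mathcal C}(W_k+\sigma Z_k),\qquad W_k=Y_k-\frac h{|B_k|}\sum_{i\in B_k}\nabla f_i(Y_k),\qquad\sigma^2=\frac{18}\tau.\tag{5}$$

Use coordinates $x=(t,z,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, and let $\mathbf e$ be the unit vector in the $t$ direction. Fix a smooth function $\chi$ with $\chi(t)=e^{t/4}$ for $t\le5/8$ and $\chi(t)=0$ for $t\ge3/4$. For $g\in\mathbb R^m$, define
$$V_g(t,z,y)=\epsilon_0\big[\chi(t)\langle g,z\rangle+\chi(-t)\langle g,y\rangle\big].$$
This is $\epsilon_0\|g\|$ times a fixed function of three orthonormal coordinates. We can therefore fix a universal $\epsilon_0\in(0,1/2]$ such that
$$\|\nabla V_g\|\le\tfrac18,\qquad\|\nabla^2V_g\|_{\mathrm{op}}\le\tfrac12\qquad\text{whenever }\|g\|\le2\text{ and }|t|,\|z\|,\|y\|\le1.\tag{6}$$

Call $g_1,\dots,g_n\in\mathbb R^m$ *balanced* if $\|g_i\|\le2$ and $\sum_ig_i=0$. Write $g_B=|B|^{-1}\sum_{i\in B}g_i$. Since $V_g$ is linear in $g$, the average of the $V_{g_i}$ over a batch $B$ is $V_{g_B}$. Both examples below use balanced vectors.

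**Example 1 (Uniform target, $d=2m+1$).** Take $f_i=V_{g_i}$ and
$$\mathcal C=\Big\{|t|\le1,\ \ \|z\|\le\frac{2-t}4,\ \ \|y\|\le\frac{2+t}4\Big\}.$$
This body lies in the ball of radius $3/2$, and $\bar u\equiv0$. For $m=1$, it is a tetrahedron with two opposite edges cut off.

**Example 2 (Gaussian target, $d=m+1$).** Delete the variable $y$ and the term of $V_g$ containing it. Let $\mathcal C$ be the unit ball, and take
$$f_i(x)=V_{g_i}(x)+\frac\varrho{2h}\|x-\mathbf e\|^2,\qquad0<\varrho\le h/16.$$
Then $\bar u(x)=\frac\varrho{2\eta}\|x-R\mathbf e\|^2$.

Both examples rest on one identity. Consider the saddle
$$\Phi=t-\tfrac18\|z\|^2+\|y\|^2+\text{const}$$
in an open region where $V_g=\epsilon_0e^{t/4}\langle g,z\rangle$. With $s=h\epsilon_0e^{t/4}$, the gradient step replaces $t$ by $t-s\langle g,z\rangle/4$ and $z$ by $z-sg$. The terms of $\Phi$ that are linear in $s$ cancel. For $t\ge-1$, this gives
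$$\Phi\big(x-h\nabla V_g(x)\big)=\Phi(x)-\frac{s^2\|g\|^2}8\le\Phi(x)-a_0h^2\|g\|^2,\qquad a_0:=\frac{\epsilon_0^2}{16}\le\frac1{64}.\tag{7}$$
So every batch with $g_B\ne0$ lowers $\Phi$, even though the vectors $g_i$ sum to zero. The bodies are shaped so that the projection does not undo this decrease.

Let $Y^\pm_k$ be the chain started at $\pm\mathbf e$, and let $\mathcal H=\{t<5/8\}$. We will prove bounds of the form
$$\mathbb P(Y_k^-\notin\mathcal H)\vee\mathbb P(Y_k^+\in\mathcal H)\le\frac{Ck}\tau\,e^{-c\lambda}\qquad\text{for all }k\ge0.\tag{8}$$
In the next two theorems, $\lambda_0$ is a sufficiently large universal constant.

**Theorem 2.** *Assume (3), and let $\beta$ be any batch distribution with $\lambda=\lambda_\beta\ge\lambda_0$. Let $v_{\max}$ be the largest value of $v_{|B|}$ on its support. There are an integer $1\le m\le\lceil\lambda v_{\max}\rceil$, balanced vectors in $\mathbb R^m$ and a value of $\varrho$ for which both examples satisfy (8). In particular, both have $T_{\mathrm{mix},\mathsf E_\gamma}(1/4)\ge c\gamma^{-1}\tau e^{c\lambda}$.*

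For sampling without replacement, $\lambda v_{\max}=\lambda^2/\tau$. Dimensions two and three therefore suffice whenever $\lambda_0\le\lambda\le\sqrt\tau$.

Since (7) holds for each batch separately, independence of the batches is not essential. Let $\mathcal F_k$ be generated by $X_0$ and $(B_j,Z_j)_{j<k}$. Call a rule for choosing batches *non-anticipating* if $Z_k$ is independent of $(\mathcal F_k,B_k)$ for every $k$. Such a rule may use the instance and the entire past of the chain.

**Theorem 3.** *Assume (3), let $1\le b<n$, and suppose that $\lambda=\tau v_b\ge\lambda_0$.*

1. *If $b=1$, the parameters can be chosen with $m=1$ so that both examples satisfy (8) under every non-anticipating rule with $|B_k|=1$.*
2. *If $\lambda\ge\lambda_0n$, they can be chosen with $m=n-1$ so that both examples satisfy (8) under every non-anticipating rule with $|B_k|\le b$.*
3. *Fix any law for the sequence $(B_k)$ with $|B_k|\le b$, and draw the sequence independently of the Gaussian noise. The parameters can be chosen with $m\le\lambda$ so that, in both examples, the laws of $Y_k^-$ and $Y_k^+$ are at total-variation distance at least $9/10$ for all $k\le e^{c\lambda}$.*

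Part 3 covers cyclic orders and random reshuffling, with no upper bound on $n$. Both theorems are proved in Appendix B.

*Remark 1.* For sampling without replacement, our choice of $\varrho$ makes the Gaussian potential $\alpha$-strongly convex with $\alpha=cv_b/\eta$. This order is the largest possible. If $\bar u$ is $\alpha$-strongly convex with $\alpha\ge v_b/\eta$, the factor $1+v_b$ in (9) below becomes $(1-\eta\alpha)^2+v_b\le1$. Lemma 1 then gives mixing in $O(\tau)$ steps.

## V. Discussion and Future Work

Log-concavity of the target does not remove the exponential factor from the mixing theory of mini-batch P-LMC. For exchangeable batches, it replaces the exponent by a quantity of order $\lambda_\beta$. At $\eta=1/M$ with singleton batches, this quantity has the same order as the exponent in the one-step bound of [DA26a].

Several questions remain open. The constants in our exponents do not match: for fixed batch sizes the upper constant is $1/16$, while the lower constant is very small and has not been optimized. We do not know the worst case in a fixed dimension for general $\beta$, or whether a uniform target can mix exponentially slowly in the plane. Finally, the lower bounds use worst-case starting points, and we make no claim about warm starts.

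## Appendix A. Proofs Omitted from Section III

### A. A coupling estimate

The next bound has the same form as the multi-step bounds of [DA26b]. It is restricted to total variation, but needs the Lipschitz condition only in expectation.

**Lemma 1.** *Let $B_0,\dots,B_{k-1}$ be independent of each other and of the Gaussian noise. Suppose that there are constants $L_j>0$ with*
$$\mathbb E\|\psi_{B_j}(x)-\psi_{B_j}(x')\|\le L_j\|x-x'\|\qquad(x,x'\in\mathcal K).$$
*Then the laws of $X_k$ from any two starting points are at total-variation distance at most*
$$\theta_1\Big(\sqrt{\tau/(2A)}\Big),\qquad A=\sum_{j=0}^{k-1}(L_0\cdots L_j)^{-2}.$$

*Proof.* For $r\ge0$, put $F_s(r)=\theta_1(r/\sqrt{2\eta s})$ when $s>0$, and $F_0(r)=\mathbf 1\{r>0\}$. Each $F_s$ is nondecreasing and concave. By the reflection principle, $F_s(r)$ is the probability that a Brownian motion with variance $8\eta$ per unit time, started at $r$, stays positive up to time $s$.

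Run two chains $X_j,X_j'$ with the same batches. Realize each Gaussian step as a Brownian motion over unit time, and couple the two motions by reflection until they meet. Their distance is then a Brownian motion with variance $8\eta$, absorbed at zero. By the Markov property, if this distance starts at $r$, the expected value of $F_s$ at the end of the step is $F_{s+1}(r)$. The projection does not increase the distance.

Writing $r_j=\|X_j-X_j'\|$, Jensen's inequality gives
$$\mathbb EF_s(r_{j+1})\le\mathbb EF_{s+1}\big(\|\psi_{B_j}(X_j)-\psi_{B_j}(X_j')\|\big)\le\mathbb EF_{s+1}(L_jr_j)=\mathbb EF_{(s+1)/L_j^2}(r_j).$$
Iterating backward from $s=0$ yields $\mathbb P(X_k\ne X_k')\le F_A(D)$, which is the stated bound. ∎

Now fix $x,x'\in\mathcal K$. Let $\Delta_i=\nabla u_i(x)-\nabla u_i(x')$, and let $\bar\Delta$ be their average. For a uniform batch $B$ of size $\ell$, the variance formula for sampling without replacement gives
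$$\begin{aligned}\mathbb E\|\psi_B(x)-\psi_B(x')\|^2&=\|x-x'-\eta\bar\Delta\|^2+\frac{\eta^2(n-\ell)}{(n-1)\ell}\cdot\frac1n\sum_i\|\Delta_i-\bar\Delta\|^2\\&\le(1+v_\ell)\|x-x'\|^2.\end{aligned}\tag{9}$$
Here we used $\|\Delta_i\|\le M\|x-x'\|$, and the fact that the gradient step of the convex $M$-smooth function $\bar u$ is non-expansive.

### B. Proof of Theorem 1

*Upper bound.* Conditionally on their sizes, the batches are independent and uniform. By (9), Lemma 1 applies with $L_j^2=1+v_{|B_j|}$. With $S_k=\sum_{j<k}v_{|B_j|}$, we have $A\ge ke^{-S_k}$. Averaging over the sizes gives
$$\eta_{\mathsf{TV}}(\mathsf K^k)\le\mathbb E\,\theta_1\Big(\sqrt{\tau e^{S_k}/(2k)}\Big).$$

Let $\bar\lambda=\max\{1,\lambda_\beta\}\le\tau$ and $k=\lceil\tau/\bar\lambda\rceil\le2\tau/\bar\lambda$. By (4),
$$e^{-2\bar\lambda}\le e^{-k\varphi(\bar\lambda)}=\mathbb Ee^{-\bar\lambda S_k}\le\mathbb P(S_k\le3)+e^{-3\bar\lambda}.$$
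Hence $\mathbb P(S_k\le3)\ge\frac12e^{-2\bar\lambda}$. On this event, $\tau e^{S_k}/(2k)\le16\bar\lambda$. It follows that
$$1-\eta_{\mathsf{TV}}(\mathsf K^k)\ge e^{-2\bar\lambda}\,Q\big(2\sqrt{\bar\lambda}\big)\ge e^{-C\bar\lambda},$$
and (1) gives the upper bound.

*Lower bound.* If $\lambda_\beta\ge\lambda_0$, apply Theorem 2. Otherwise take $\mathcal K=[0,D]$ and $u_i=0$. From $X_0=0$ we have $\mathbb EX_k^2\le2\eta k$, so $\mathbb P(X_k\ge D/2)\le8k/\tau$. The symmetric bound holds from $X_0=D$. By (2), the mixing time is at least $\tau/(32\gamma)$. This suffices because $\lambda_\beta<\lambda_0$. ∎

### C. Proof of Proposition 1

Averaging (9) over the batch size allows $L_j^2=1+\bar v$ in Lemma 1. If $\bar v>0$, then
$$\frac1A=\bar v+\frac{\bar v}{(1+\bar v)^k-1}\le\bar v+\frac1k,$$
and the final bound also holds when $\bar v=0$. For $k=\lceil\tau\rceil$, we obtain $\eta_{\mathsf{TV}}(\mathsf K^k)\le\theta_1(r)$ with $r^2=(1+\tau\bar v)/2$. The first claim follows from (1) and $1-\theta_1(r)\ge ce^{-r^2/8}/(1+r)$.

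If $d=1$, every $\psi_B$ is nondecreasing because $h\le1$. For $x>x'$, exchangeability and convexity of $\bar u$ therefore give
$$\mathbb E|\psi_B(x)-\psi_B(x')|=x-x'-\eta\big(\bar u'(x)-\bar u'(x')\big)\le x-x'.$$
Apply Lemma 1 with $L_j=1$ and $k=\lceil\tau\rceil$, and then (1). ∎

### D. Proofs of Corollaries 1 and 2

*Corollary 1.* Here $\varphi(x)=xv_b$, so $\lambda=\tau v_b$. The choice $\eta=1/M$ and $b=\min\{\lceil\kappa\rceil,n\}$ gives $\tau=\kappa$ and $\lambda\le1$, which proves the upper bound on the cost.

For the lower bound, if $b>n/2$, Theorem 1 gives $bT_1^*\ge cn\tau\ge cn\kappa$. If $b\le n/2$, then $\lambda\ge\tau h^2/(2b)$. Using $e^{c\lambda}\ge c\lambda$, we get $bT_1^*\ge c\tau^2h^2=c\kappa^2$. ∎

*Corollary 2.* Now $h=1$ and $\tau=\kappa$. All three claimed orders dominate $\log\kappa$, so by Theorem 1 it suffices to estimate $\lambda_\beta$. The first claim follows from Corollary 1. For the others, note that $v_\ell$ is decreasing, $v_\ell\le1/\ell$, and $v_\ell\ge1/(2\ell)$ for $\ell\le n/2$.

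For Poisson sampling with $n\ge2b$, the bounds $(n/\ell)^\ell\le\binom n\ell\le(en/\ell)^\ell$ give
$$\mathbb P(|B|=\ell)\ge(b/\ell)^\ell e^{-2b},\qquad\mathbb P(|B|\ge\ell)\le2(eb/\ell)^\ell.$$
Hence, for $1\le\ell\le n/2$,
$$e^{-x/\ell}(b/\ell)^\ell e^{-2b}\le e^{-\varphi(x)}\le e^{-x/(2\ell)}+2(eb/\ell)^\ell.$$
Taking $\ell=\lceil\sqrt{x/\log x}\,\rceil$ shows that $\varphi(x)\asymp_b\sqrt{x\log x}$ on $[x_0,\kappa]$, for a large constant $x_0=x_0(b)$. For large $\kappa$ we have $\varphi(x_0)\ge x_0^2/\kappa$, so $\lambda\in[x_0,\kappa]$. The equation $\varphi(\lambda)=\lambda^2/\kappa$ then gives $\lambda^3/\log\lambda\asymp_b\kappa^2$. This proves the second claim.

If $\mathbb E|B|\le b$, Markov's inequality gives $e^{-\varphi(x)}\le e^{-\sqrt x/2}+b/\sqrt x$ on $[x_0,\kappa]$. After enlarging $x_0$, we have $\varphi(x)\ge\frac14\log x$ there. As before $\lambda\in[x_0,\kappa]$, so $\lambda^2\ge\frac\kappa4\log\lambda$ and hence $\lambda\ge c\sqrt{\kappa\log\kappa}$.

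Conversely, let $\ell=\lfloor\kappa\rfloor$. Draw a uniform batch of size $\ell$ with probability $1/\ell$, and a uniform singleton otherwise. This distribution is exchangeable and has mean size at most $2$. It satisfies $\lambda^2/\kappa=\varphi(\lambda)\le\lambda/\ell+\log\ell\le2+\log\kappa$. ∎

## Appendix B. Proofs Omitted from Section IV

### A. An escape estimate

A quadratic polynomial $\Phi$ on $\mathbb R^d$ is a *barrier* for a convex body $\mathcal C$ if it satisfies the following conditions.

- **(B1)** $\nabla^2\Phi\preceq2I$, and $\|\nabla\Phi(w)\|\le5$ whenever $\mathrm{dist}(w,\mathcal C)\le1/4$.
- **(B2)** $\Phi(\Pi_{\mathcal C}w)\le\Phi(w)_+$ whenever $\mathrm{dist}(w,\mathcal C)\le1/2$.

Its *trap* is $\mathcal T=\{x\in\mathcal C:\Phi(x)<1/32\}$.

**Lemma 2.** *Consider (5) under a non-anticipating rule. Let $\Phi$ be a barrier with $\Phi(Y_0)\le0$. Let $\omega\ge d$ and $\delta\ge0$ satisfy*
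$$q:=104\,\omega^2\sigma^2+2\omega\delta\le\omega/100.$$
*Suppose that there are random variables $G_j\ge0$, determined by $(\mathcal F_j,B_j)$, such that on $\{Y_j\in\mathcal T\}$,*
$$\|W_j-Y_j\|\le\tfrac14,\qquad\Phi(W_j)\le\Phi(Y_j)_+-G_j+\delta,\qquad\mathbb E[e^{-2\omega G_j}\mid\mathcal F_j]\le e^{-2q}.$$
*Then the first exit time $\zeta$ from $\mathcal T$ satisfies $\mathbb P(\zeta\le k)\le Ckq\,e^{-\omega/20}$ for all $k\ge0$.*

*Proof.* The assumptions imply $\omega\ge1$ and $\omega\sigma^2\le10^{-4}$. Let $\mathcal E_j=\{\sigma\|Z_j\|\le1/4\}$. Since $\mathbb Ee^{\|Z_j\|^2/4}=2^{d/2}\le e^\omega$,
$$\mathbb P(\mathcal E_j^c)\le e^{\omega-1/(64\sigma^2)}\le e^{-\omega-1/(100\sigma^2)}\le100\sigma^2e^{-\omega}\le qe^{-\omega}.\tag{10}$$

Work on the event $\{Y_j\in\mathcal T\}$, and put
$$N_j=\delta+\sigma\langle\nabla\Phi(W_j),Z_j\rangle+\sigma^2\|Z_j\|^2.$$
On $\mathcal E_j$, conditions (B1) and (B2) give
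$$\Phi(Y_{j+1})\le\big(\Phi(Y_j)_+-G_j+N_j\big)_+.\tag{11}$$
Write $\mathbb E'$ for expectation over $Z_j$ alone. Jensen's inequality gives $\mathbb E'e^{\omega N_j}\ge1$. A Gaussian integral gives
$$\begin{aligned}\mathbb E'e^{2\omega N_j}&=\frac{e^{2\omega\delta}}{(1-4\omega\sigma^2)^{d/2}}\exp\Big(\frac{2\omega^2\sigma^2\|\nabla\Phi(W_j)\|^2}{1-4\omega\sigma^2}\Big)\\&\le\exp\big(2\omega\delta+4\omega\sigma^2d+100\,\omega^2\sigma^2\big)\le e^q.\end{aligned}$$

Let $U_j=e^{\omega\Phi(Y_j)_+}-1$ and $\Gamma_j=e^{-\omega G_j}U_j$. Since $G_j\ge0$, we have $e^{\omega(\Phi(Y_j)_+-G_j)}\le\Gamma_j+1$. Combining this with (11),
$$\begin{aligned}\mathbb E'\big[U_{j+1}^2\mathbf 1_{\mathcal E_j}\big]&\le\mathbb E'\big((\Gamma_j+1)e^{\omega N_j}-1\big)^2\\&\le\Gamma_j^2+(e^q-1)(\Gamma_j+1)^2\\&\le(2e^q-1)\Gamma_j^2+2(e^q-1)\\&\le e^{2q}\Gamma_j^2+2qe^q.\end{aligned}$$
Averaging over the batch yields $\mathbb E[U_{j+1}^2\mathbf 1_{\mathcal E_j}\mid\mathcal F_j]\le U_j^2+2qe^q$ on $\{Y_j\in\mathcal T\}$.

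Now put $H_k=U_{k\wedge\zeta}^2\prod_{j<k}\mathbf 1_{\mathcal E_j}$. Since $H_0=0$, the last inequality gives $\mathbb EH_k\le2kqe^q$. If $\zeta\le k$ and all of $\mathcal E_0,\dots,\mathcal E_{k-1}$ occur, then $H_k\ge(e^{\omega/32}-1)^2\ge ce^{\omega/16}$. By Markov's inequality and (10),
$$\mathbb P(\zeta\le k)\le Ckq\,e^{\omega/100-\omega/16}+kqe^{-\omega}\le Ckq\,e^{-\omega/20}.\qquad∎$$

### B. Barriers for the two examples

In Example 1, define
$$\Phi^-(t,z,y)=t+\tfrac78-\tfrac18\|z\|^2+\|y\|^2,\qquad\Phi^+(t,z,y)=\Phi^-(-t,y,z).$$
In Example 2, define
$$\Phi^-(t,z)=t-\tfrac38-\tfrac18\|z\|^2,\qquad\Phi^+(x)=\|x-\mathbf e\|^2-\tfrac1{32}.$$
Let $\mathcal T^\pm$ be the corresponding traps. In each example, $\Phi^\pm(\pm\mathbf e)<0$.

**Lemma 3.** *All four polynomials are barriers. In both examples, $\mathcal T^+\subset\{t>3/4\}$. In Example 1, $\mathcal T^-\subset\{t<-3/4\}$, and in Example 2, $\mathcal T^-\subset\{t<5/8\}$.*

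*Proof.* Condition (B1) follows by differentiation. For (B2), let $x=\Pi_{\mathcal C}w$ with $\|w-x\|\le1/2$, and let $t,z,y$ denote the coordinates of $x$.

*Example 1.* The isometry $(t,z,y)\mapsto(-t,y,z)$ preserves $\mathcal C$, so it suffices to treat $\Phi^-$. Since $\|z\|\le3/4$ on $\mathcal C$, every point of $\mathcal T^-$ has first coordinate less than $\frac1{32}-\frac78+\frac9{128}<-\frac34$.

If $t=-1$, then $\|y\|\le1/4$ and $\Phi^-(x)<0$, so (B2) holds. Otherwise, since $w-x$ lies in the normal cone at $x$,
$$w-x=p_1\Big(\tfrac14,\frac z{\|z\|},0\Big)+p_2\Big(-\tfrac14,0,\frac y{\|y\|}\Big)+p_3\mathbf e,\qquad p_1,p_2,p_3\ge0.$$
A term is present only if its constraint is active. In particular, $\|y\|\ge1/4$ if $p_2>0$. Also $p_1\le\|w-x\|\le1/2$. Therefore
$$\Phi^-(w)-\Phi^-(x)=p_1\Big(\frac14-\frac{\|z\|}4-\frac{p_1}8\Big)+p_2\Big(2\|y\|+p_2-\frac14\Big)+p_3\ge0.$$

*Example 2.* Every point of $\mathcal T^-$ has first coordinate less than $\frac1{32}+\frac38+\frac18<\frac58$. Write $w=(1+p)x$ with $0\le p\le1/2$. If $t\le3/8$, then $\Phi^-(x)\le0$. Otherwise
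$$\Phi^-(w)-\Phi^-(x)=p\Big(t-\frac{2+p}8\|z\|^2\Big)\ge p\Big(\frac38-\frac5{16}\Big)\ge0.$$
For $\Phi^+$, condition (B2) holds because the projection does not increase the distance to $\mathbf e\in\mathcal C$. Finally, every point of $\mathcal T^+$ is at distance less than $1/4$ from $\mathbf e$. ∎

Fix the universal constants $C_1=641\cdot104\cdot18$ and $c_0=a_0/(8C_1)$, and take $\lambda_0\ge6/c_0$.

**Proposition 2.** *Let $0<\lambda\le h^2\tau$ and $\omega=c_0\lambda$. Suppose that $2m+1\le\omega$ and that $g_1,\dots,g_n\in\mathbb R^m$ are balanced. Put $\varrho=3328\,\omega\sigma^2$. Then $\varrho\le h/16$, and both examples satisfy (8) under every non-anticipating rule for which*
$$\mathbb E\big[\exp(-2a_0\omega h^2\|g_{B_j}\|^2)\mid\mathcal F_j\big]\le\exp\Big(-\frac{a_0\omega\lambda}{4\tau}\Big)\qquad\text{for all }j.\tag{12}$$
*A sufficient condition for (12) is that every batch $B$ used by the rule satisfies*
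$$h^2\|g_B\|^2\ge\frac\lambda{8\tau}.\tag{13}$$

*Proof.* Put $q_0=104\,\omega^2\sigma^2$, so that $\varrho=32q_0/\omega$. Put
$$q_1=q_0+20\omega\varrho=641q_0=\frac{C_1\omega^2}\tau=\frac{a_0\omega\lambda}{8\tau}.$$
Since $\lambda\le h^2\tau$ and $a_0\le1/64$, we have $q_1\le\omega h^2/512$. Thus $q_0\le q_1\le\omega/100$ and $\varrho\le h/16$. By (6), both examples satisfy $\|W_j-Y_j\|\le h/8+2\varrho\le1/4$. They also satisfy $d\le\omega$.

Consider $\mathcal T^-$ in either example. By Lemma 3, $V_g=\epsilon_0e^{t/4}\langle g,z\rangle$ near this set, so (7) applies. In Example 2, the quadratic term moves the point by a further distance of at most $2\varrho$. By (B1), this changes $\Phi^-$ by at most $10\varrho$. Hence, in both examples,
$$\Phi^-(W_j)\le\Phi^-(Y_j)-a_0h^2\|g_{B_j}\|^2+10\varrho\qquad\text{on }\{Y_j\in\mathcal T^-\}.$$
Lemma 2 applies with $G_j=a_0h^2\|g_{B_j}\|^2$, $\delta=10\varrho$ and $q=q_1$. Its last hypothesis is exactly (12).

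The same argument covers $\mathcal T^+$ in Example 1, because $V_g$ is invariant under $(t,z,y)\mapsto(-t,y,z)$.

In Example 2, $V_g$ vanishes near $\mathcal T^+$. There we have $W_j-\mathbf e=(1-\varrho)(Y_j-\mathbf e)$, and so
$$\Phi^+(W_j)=(1-\varrho)^2\big(\Phi^+(Y_j)+\tfrac1{32}\big)-\tfrac1{32}\le\Phi^+(Y_j)_+-\frac\varrho{32}.$$
Lemma 2 applies with $G_j=\varrho/32=q_0/\omega$, $\delta=0$ and $q=q_0$.

In all four cases, the probability of leaving the trap within $k$ steps is at most
$$Ckq_1e^{-\omega/20}\le\frac{Ck}\tau\,\omega^2e^{-\omega/20}\le\frac{Ck}\tau\,e^{-c_0\lambda/40}.$$
Since $\mathcal T^-\subset\mathcal H$ and $\mathcal T^+\subset\mathcal H^c$, this proves (8). That (13) implies (12) follows by substitution. ∎

### C. Choosing the vectors

It remains to find balanced vectors whose batch averages are rarely small. Put $s_B=1/|B|-1/n$. Since $h^2s_B=\frac{n-1}nv_{|B|}$,
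$$\tfrac12v_{|B|}\le h^2s_B\le v_{|B|}.\tag{14}$$

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm m^{-1/2}\}^m$, and put $g_i=\xi_i-\frac1n\sum_j\xi_j$. These vectors are balanced. For every nonempty $B$ and every $\vartheta\ge0$ with $3\vartheta s_B\le m$,*
$$\mathbb E_\xi\,e^{-\vartheta\|g_B\|^2}\le e^{-\vartheta s_B/2}.$$
*If $|B|<n$, then also $\mathbb P_\xi(\|g_B\|^2\le s_B/4)\le e^{-m/12}$.*

*Proof.* The vectors are balanced because $\|\xi_i\|=1$. We have
$$g_B=\sum_i\Big(\frac{\mathbf 1\{i\in B\}}{|B|}-\frac1n\Big)\xi_i,$$
and the squares of these coefficients sum to $s_B$. The coordinates of $g_B$ are therefore independent Rademacher sums. Each has second moment $s_B/m$ and fourth moment at most $3s_B^2/m^2$.

Put $p=\vartheta s_B/m\le1/3$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb E_\xi\,e^{-\vartheta\|g_B\|^2}\le\big(1-p+\tfrac32p^2\big)^m\le(1-p/2)^m\le e^{-\vartheta s_B/2}.$$
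For the last claim, apply Markov's inequality with $\vartheta=m/(3s_B)$. ∎

### D. Proof of Theorem 2

Let $\omega=c_0\lambda\ge6$ and $m=\lceil\omega v_{\max}/4\rceil$. Since $\lambda>0$ implies $v_{\max}>0$, we have $1\le m\le\lceil\lambda v_{\max}\rceil$. Also $2m+1\le3+\omega/2\le\omega$, and $\lambda\le h^2\tau$ by (4).

Put $\vartheta=2a_0\omega h^2$. By (14), every $B$ in the support of $\beta$ satisfies $3\vartheta s_B\le6a_0\omega v_{\max}\le m$. Lemma 4, (14) and (4) give
$$\mathbb E_\xi\,\mathbb E_{B\sim\beta}\,e^{-\vartheta\|g_B\|^2}\le\mathbb E_{B\sim\beta}\,e^{-a_0\omega v_{|B|}/2}=e^{-\varphi(a_0\omega/2)}\le\exp\Big(-\frac{a_0\omega\lambda}{2\tau}\Big),$$
where the last step uses $a_0\omega/2\le\lambda$. Since the batches are i.i.d., some realization of the vectors satisfies (12). Proposition 2 gives (8), and (2) gives the mixing bound. ∎

### E. Proof of Theorem 3

Again let $\omega=c_0\lambda\ge6$. Here $\lambda=\tau v_b\le h^2\tau$, and condition (13) reads $h^2\|g_B\|^2\ge v_b/8$. By (14), it holds whenever $|B|\le b$ and $\|g_B\|^2\ge s_B/4$.

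*Part 1.* Take $m=1$ and $g_i=(-1)^i-\frac1n\sum_j(-1)^j$. These numbers are balanced and satisfy $|g_i|\ge2/3$. Every singleton therefore satisfies (13), and Proposition 2 applies.

*Part 2.* Let $g_i$ be the $i$th standard basis vector of $\mathbb R^n$ minus $(1/n,\dots,1/n)$. These vectors are balanced, lie in a subspace of dimension $m=n-1$, and satisfy $\|g_B\|^2=s_B$ for every nonempty $B$. Moreover, $2m+1\le6n\le\omega$. Proposition 2 applies.

*Part 3.* Take $m=\lfloor\omega/3\rfloor$, so that $2m+1\le\omega$. Let $k_0=\lfloor e^{c_1\lambda}\rfloor$, where $c_1>0$ is a small universal constant. Draw the vectors as in Lemma 4, independently of the batches. By a union bound, the probability that one of $B_0,\dots,B_{k_0-1}$ violates (13) is at most $k_0e^{-m/12}$. Fix a realization of the vectors for which the same bound holds over the batches alone.

Condition on any values of the first $k_0$ batches that all satisfy (13). The Gaussian noise keeps its law under this conditioning. Later batches do not affect the first $k_0$ iterates, so we may replace them by $B_0$ and apply Proposition 2 to the resulting deterministic sequence. Removing the conditioning gives, for $k\le k_0$,
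$$\mathbb P(Y_k^-\notin\mathcal H)\vee\mathbb P(Y_k^+\in\mathcal H)\le k_0\big(e^{-m/12}+Ce^{-c\lambda}\big).$$
For $c_1$ small enough and $\lambda_0$ large enough, the right side is at most $1/20$. Testing the two laws on $\mathcal H$ proves the claim. ∎
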